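\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\def\R{{\mathbb{R}}}
\def\E{{\mathbb{E}}}
\def\X{{\mathbf{X}}}
\def\Y{{\mathbf{Y}}}
\def\U{{\mathbf{U}}}
\def\V{{\mathbf{V}}}
\def\x{{\mathbf{x}}}
\def\y{{\mathbf{y}}}
\def\z{{\mathbf{z}}}
\def\w{{\mathbf{w}}}
\def\g{{\mathbf{g}}}
\def\bv{{\mathbf{v}}}
\def\cH{{\mathcal{H}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\BC}{BC}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\mask}{mask}
\DeclareMathOperator{\Bad}{Bad}
\newcommand{\OPT}{\mathrm{OPT}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Nonnegative factorization of compressed count data:\\ memory versus passes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

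\begin{abstract}
We study how far a matrix of counts can be compressed if its nonnegative factorization is to be learned under the Kullback--Leibler loss, or under another $\beta$-divergence with $1\le\beta<2$. With one or two passes over the data, essentially no compression is possible: any constant-factor approximation for an $n\times n$ matrix needs $\Omega(n^2)$ bits, already at rank three. With more passes, adaptive linear sketches give $(1+\eps)$-optimal factors for every input. For the Kullback--Leibler loss, rank $\log^2 n$ and polynomially bounded counts, the optimal memory for three passes is $n^{3/2+o(1)}$, and near-linear memory takes $(1+o(1))\log_2\log n$ passes. The lower bounds hold for all streaming algorithms. The upper bounds hold for every finite model class, and concern the size of the sketch rather than the time needed to decode it.
\end{abstract}

\section{Introduction}

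Much of the data analyzed with nonnegative matrix factorization (NMF) consists of counts, such as words in documents or transcripts in cells. The usual loss for such data is the Kullback--Leibler (KL) divergence, which corresponds to the Poisson likelihood and was used already in \cite{LS}. It belongs to the family of $\beta$-divergences \cite{FI},
\[
d(x|y)=\int_y^x (x-t)\,t^{\beta-2}\,dt,\qquad D(\X|\Y)=\sum_{i,j}d(X_{ij}|Y_{ij}).
\]
Here $\beta=2$ gives half the squared Frobenius error, $\beta=1$ the KL loss, and $\beta=0$ the Itakura--Saito loss. Given $\X\in\{0,\dots,M\}^{m\times n}$ and a rank $r\le n\le m$, the NMF problem is
\begin{equation}\label{eq:nmf}
\OPT=\inf\big\{D(\X|\U\V^T):\ \U\in\R_+^{m\times r},\ \V\in\R_+^{n\times r}\big\}.
\end{equation}
An \emph{$\alpha$-approximation} is a randomized procedure that, for every $\X$, returns factors with loss at most $\alpha\,\OPT$ with probability at least $2/3$.

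The factors have $O(rm)$ entries, so one may hope to learn them from about that many measurements of $\X$. Chaudhry and Rebrova \cite{CR} develop this approach for the Frobenius loss. They sketch $\X$ in one or two passes, and formulate compressed problems whose minimizers are provably good for the original one. They ask whether this can be done for $\beta$-divergences.

The obstacle is that $d(x|y)\approx \frac12(x-y)^2y^{\beta-2}$ for $x$ near $y$. Errors in large entries are cheap for the loss, but in a sketch they drown the small entries. A suitable weighting of the entries would repair this, but the weights depend on the unknown data. We show that the weights can be learned, and that learning them takes a number of passes that grows with the range of the counts.

We use two models. A \emph{$p$-round sketch} takes $p$ batches of linear measurements of $\X$, and each batch may depend on the earlier results. A \emph{$p$-pass algorithm} reads $p$ times a stream of nonnegative integer increments to the entries that add up to $\X$, and keeps at most $S$ bits between increments. In both models, computation is unrestricted and a random string is available for free. A $p$-round sketch with short integer coefficients gives a $p$-pass algorithm. Our upper bounds are sketches, and our lower bounds apply to all algorithms.

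\subsection{Contributions and outline}
For $\beta<2$, define $e_0=f_0=0$ and
\begin{equation}\label{eq:exponents}
e_p=\frac{2e_{p-1}+1}{2-\beta},\qquad f_p=e_1+\dots+e_p=\frac{2f_{p-1}+p}{2-\beta}.
\end{equation}
For the KL loss, $e_p=2^p-1$. For $1\le\beta<2$, induction gives $p\le f_p<e_{p+1}$. Let $S_p$ be the least memory of a $p$-pass $(1+\eps)$-approximation, for a fixed $\eps>0$. For $1\le\beta<2$ and up to logarithmic factors, we prove
\begin{align*}
\text{(I)}\quad & S_p\lesssim rm\cdot\min\big\{M^{1/e_p},\ (n/r)^{1/\lceil p/2\rceil}\big\} &&\text{(in Theorem~\ref{thm:upper})},\\
\text{(II)}\quad & S_p\gtrsim rm\cdot\min\big\{M^{1/f_p},\ (n/r)^{1/p}\big\} &&\text{(in Theorem~\ref{thm:tree})},\\
\text{(III)}\quad & S_p\gtrsim rm\cdot (n/r)^{1/(p-1)-\delta}\quad\text{for $p\ge2$ and large $M$} &&\text{(in Theorem~\ref{thm:hole})}.
\end{align*}
Here $\delta>0$ is arbitrary. The lower bounds need $r\ge C\log n$. They hold for every constant approximation factor, and also for $0\le\beta<1$. For two passes we prove $S_2=\Omega(mn)$ at every rank $r\ge3$.

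So the question of \cite{CR} has a negative answer for one or two passes, and a positive answer from three passes on. Bounds (I) and (III) determine the exponent of the memory for three passes. When $M\le n/r$, bounds (I) and (II) determine the number of passes needed for a given memory budget \emph{to within one pass} (Corollary~\ref{cor:onepass}).

\vspace*{0.2cm}
\emph{In Section~\ref{sec:upper}}, we construct the sketches and a compressed objective that approximates the loss of all candidate factorizations at once. \emph{In Section~\ref{sec:lower}}, we prove the lower bounds by hiding small entries under nested low-rank masks. \emph{In Section~\ref{sec:future}}, we discuss what remains open.

\section{Related work on sketching beyond the Frobenius loss}

Unconstrained low-rank approximation in the Frobenius norm is possible in one pass with nearly optimal memory \cite{CW,BWZ}. The guarantees of \cite{CR} for compressed NMF also rest on Euclidean geometry. The streaming algorithms of \cite{JLSWW} transform the entries nonlinearly, but still measure the error in the Frobenius norm. \emph{We are not aware of earlier relative-error sketches, or multi-pass lower bounds, for \eqref{eq:nmf} with $\beta<2$.}

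The closest negative result is due to Guha, Indyk and McGregor \cite{GIM}. They use the lack of shift invariance to show that the divergence between two streamed vectors cannot be approximated in small space. Our masks exploit the same effect. In NMF, however, the second argument has a short description and is chosen by the algorithm, and this is why extra passes help. For Poisson regression, there are lower bounds for one-shot data summaries \cite{MMK,LM}, and coresets whose size depends on a goodness-of-fit parameter and on the largest count \cite{LM}. Likelihoods under which all coordinates have the same law are sketched in \cite{BCWY}. \emph{We make no assumption on the fit, and each coordinate has its own mean.}

Several of our tools are known. The upper bound uses CountSketch \cite{CCF}, a cosine estimator as in \cite{KNW}, Clarkson's idea of fitting a sample and then collecting the violators \cite{Cl}, and nested subsampling \cite{IW,BO}. Doubly exponential progress under adaptive measurements also occurs in sparse recovery \cite{IPW}. Lemma~\ref{lem:pointer} is a version of the standard bound for pointer jumping on trees \cite{NW,CCM}. Lemma~\ref{lem:hole} uses the Pythagorean inequality of \cite{BJKS} and a hidden induced matching, a device familiar from two-pass lower bounds for graph streams \cite{AR}.

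\subsection{Notation}
Bold letters stand for vectors and matrices, and $\x/\w$ is the entrywise quotient. We write $[N]=\{1,\dots,N\}$ and assume $n,M\ge2$. The symbols $\tilde O$ and $\tilde\Omega$ hide fixed powers of $\log(mnM/\eps)$. We use two Chernoff bounds for a sum $Z$ of independent $[0,1]$-valued variables: $\Pr(Z\ge t)\le2^{-t}$ for $t\ge6\,\E Z$, and $\Pr(Z\le \E Z/2)\le \exp(-\E Z/8)$.

\section{Compressed problems with near-optimal solutions}\label{sec:upper}

\begin{theorem}[Adaptive sketches for NMF]\label{thm:upper}
Let $1\le\beta<2$, $0<\eps<1$ and $p\ge1$. There is a $p$-round sketch that gives a $(1+\eps)$-approximation for \eqref{eq:nmf} from
\[
\tilde O\Big(\eps^{-2}\,rm\cdot\min\big\{M^{1/e_p},\ (n/r)^{1/\lceil p/2\rceil}\big\}\Big)
\]
measurements, each stored in $O(\log(mnM/\eps))$ bits.
\end{theorem}

Low rank is used only to count the candidate solutions. So, until Section~\ref{sec:net}, we work with a vector $\x\in\{0,\dots,M\}^N$ and a known finite set of \emph{models} $\cH\subset[1/\Lambda,\Lambda]^N$, where $\Lambda\ge M$. We fix a failure probability $\delta<1/3$ and a number $h\ge\ln(|\cH|/\delta)$.

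\subsection{A metric for the divergence}
Let $a=1-\beta/2\le 1/2$. For $u,v\ge0$ and a \emph{resolution} $\sigma>0$, put
\[
\rho(u,v)=\frac{|u-v|}{\max(u,v)^a},\qquad B=\sigma^{1/(1-a)},\qquad \omega(v)=\sigma\max(v,B)^a,
\]
with $\rho(0,0)=0$. Roughly, $\omega(v)$ is the Euclidean radius of the $\rho$-ball of radius $\sigma$ around $v$.

\begin{lemma}\label{lem:metric}
Let $c\ge1$ and $L=1+2\ln\Lambda$.
\begin{itemize}
\item[(a)] $\rho$ is a metric and $\rho(u,v)^2\le2d(u|v)$. If $u\le v$, then $d(u|v)\le\rho(u,v)^2$.
\item[(b)] If $|u-v|\le c\,\omega(v)$, then $\rho(u,v)\le c\sigma$.
\item[(c)] If $\rho(u,v)\le c\sigma$, then $\omega(u)\le2c\,\omega(v)$ and $|u-v|\le 2c\,\omega(v)\rho(u,v)/\sigma$.
\item[(d)] For $x,x'\in\{0,\dots,M\}$ and $y\in[1/\Lambda,\Lambda]$,
\[
|d(x|y)-d(x'|y)|\le 2L\rho(x,x')\big(\rho(x,x')+\rho(x,y)\big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
(a) For $u<v$, the value $\rho(u,v)=v^{1-a}-uv^{-a}$ decreases in $u$ and increases in $v$. So the triangle inequality needs checking only when the intermediate point lies between the other two, and then it is immediate. The bound $\rho^2\le 2d$ follows from $t^{\beta-2}\ge\max(u,v)^{-2a}$. For $u\le t\le v$ we have $(t-u)t^{\beta-2}=(1-u/t)t^{\beta-1}\le(v-u)v^{\beta-2}$, which gives the last claim.

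(b) If $v\ge B$, then $\rho(u,v)\le|u-v|/v^a\le c\sigma$. Otherwise $\omega(v)=B$ and $\rho(u,v)\le|u-v|^{1-a}\le c\sigma$.

(c) The first claim is clear if $u\le2v$. Otherwise $u^{1-a}/2\le \rho(u,v)\le cB^{1-a}$, so $u^a\le2cB^a$. The second claim follows from $|u-v|\le\rho(u,v)\max(\omega(u),\omega(v))/\sigma$.

(d) Let $\{x,x'\}=\{u,v\}$ with $u<v$, so that $v\ge1$, and let $\mu=\max(v,y)$. Then
\[
d(u|y)-d(v|y)=d(u|v)+(u-v)\int_y^vt^{\beta-2}dt .
\]
Since $s\le(1-e^{-s})(1+s)$ for $s\ge0$, we have $|\ln(v/y)|\le L|v-y|/\mu$. So the integral is at most $\mu^{\beta-1}|\ln(v/y)|\le L\rho(v,y)\mu^{-a}$ in absolute value. Also $v-u\le\rho(u,v)\mu^a$. Hence the difference is at most $\rho(u,v)^2+L\rho(u,v)\rho(v,y)$ in absolute value, and the triangle inequality finishes the proof.
\end{proof}

\subsection{One round: sketches with given weights}
For a vector $\bv$, let $T(\bv)=\sum_i\min(v_i^2,1)$.

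\begin{lemma}\label{lem:weighted}
Given $\Omega\subseteq[N]$, positive weights $\w\in\R^\Omega$ and $s\ge h$, there is a one-round sketch with $O(s\log(N/\delta))$ measurements and the following property. If some $\y\in\cH$ has $T((\x-\y)_\Omega/\w)\le s$, then with probability $1-O(\delta)$ the sketch yields $\z\in[0,M]^\Omega$ with $|z_i-x_i|\le w_i$ for all $i\in\Omega$.
\end{lemma}

\begin{proof}
Let $\g\in\R^\Omega$ have independent coordinates, each uniform on $[-1,1]$ with probability $1/(8s)$ and zero otherwise. Then
\[
\E\cos\langle\g,\bv\rangle=\prod_i\Big(1-\frac{1-\sin(v_i)/v_i}{8s}\Big),\qquad \frac{\min(v^2,1)}{7}\le1-\frac{\sin v}{v}\le2\min(v^2,1).
\]
So the expectation is at least $3/4$ if $T(\bv)\le s$, and at most $1/4$ if $T(\bv)\ge80s$. We measure $\langle\g,\x_\Omega/\w\rangle$ for $O(h)$ independent copies of $\g$. By linearity, Hoeffding's inequality and a union bound, this estimates the expectation to within less than $1/8$ for all $\bv=(\x-\y)_\Omega/\w$, $\y\in\cH$. We select a model whose estimate is at least $1/2$. Its vector $\bv$ has $T(\bv)\le80s$.

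CountSketch \cite{CCF} takes $O(s'\log(N/\delta))$ measurements of a fixed vector $\bv$, with coefficients $0,\pm1$. With probability $1-\delta$, it returns $\hat\bv$ with $\|\hat\bv-\bv\|_\infty^2\le\|\bv_{\rm tail}\|_2^2/s'$, where the tail omits the $s'$ coordinates of largest magnitude. In the same round, we apply an independent CountSketch with $s'=\lceil80s\rceil$ to $\x_\Omega/\w$, and afterwards subtract the selected model. Since $T(\bv)\le s'$ implies $\|\bv_{\rm tail}\|_2^2\le s'$, we can take $z_i=y_i+w_i\hat v_i$, clipped to $[0,M]$.
\end{proof}

\begin{remark}[Implementation considerations]\label{rem:bits}
In the proof of Theorem~\ref{thm:upper}, all weights and their inverses are polynomially bounded in $mnM/\eps$. Rounding the weights down to powers of two replaces $s$ by $4s$. Rounding $\g$ to polynomial precision changes each cosine by at most $1/8$, which the proof tolerates. So all measurements can be taken to have integer coefficients of $O(\log(mnM/\eps))$ bits. The weights are functions of earlier measurements and need not be stored.
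\end{remark}

\subsection{Several rounds: learning the weights}
Next, we recover $\x$ in the metric $\rho$. Put
\[
K=\min\big\{M^{1/e_p},\ \lceil (N/h)^{1/\lceil p/2\rceil}\rceil\big\}.
\]

\begin{lemma}\label{lem:recover}
Given $\Omega\subseteq[N]$, $\sigma>0$ and $s\ge h$, there is a $p$-round sketch with $O(psK\log(N/\delta))$ measurements and the following property. If some $\y^*\in\cH$ satisfies
\begin{equation}\label{eq:fit}
\sum_{i\in\Omega}\min\big(\rho(x_i,y_i^*)^2/\sigma^2,\,1\big)\le s,
\end{equation}
then with probability $1-O(p\delta)$ the sketch yields $\z$ with $\rho(x_i,z_i)\le\sigma$ for all $i\in\Omega$.
\end{lemma}

\begin{proof}
We give one scheme for each term in $K$. A scheme stops if it would exceed its budget. Both use the following consequence of Lemma~\ref{lem:metric}(c):
\begin{equation}\label{eq:near}
\rho(x_i,y_i^*)\le\sigma\quad\Longrightarrow\quad |x_i-y_i^*|\le2\omega(x_i)\rho(x_i,y_i^*)/\sigma .
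\end{equation}

\noindent\textbf{Scheme 1: shrinking upper bounds.} Let $k=M^{1/e_p}$ and $\theta_i=\max(x_i,B,1)$. Note that $\omega(\theta_i)\le\theta_i$. After $j<p$ rounds we will know numbers $W_i$ with
\begin{equation}\label{eq:envelope}
x_i\le W_i\le 3k^{e_{p-j}}\theta_i\qquad(i\in\Omega).
\end{equation}
For $j=0$ take $W_i=M$. In round $j+1$, use the weights $w_i=\omega(W_i)/(6\sqrt k)$. By \eqref{eq:fit}, \eqref{eq:near} and $W_i\ge x_i$, we have $T((\x-\y^*)_\Omega/\w)\le144ks$. So Lemma~\ref{lem:weighted} gives $\z$ with
\[
|z_i-x_i|\le w_i\le \frac{(3k^{e_{p-j}})^a}{6\sqrt k}\,\omega(\theta_i)\le \frac13k^{e_{p-j-1}}\omega(\theta_i),
\]
where we used $ae_{p-j}=e_{p-j-1}+1/2$. The new bounds $W_i=\min(z_i+w_i,M)$ satisfy \eqref{eq:envelope} for $j+1$.

After round $p$ the error is at most $\omega(\theta_i)/3$. Round $z_i$ to the nearest integer, which at most doubles the error. If $\max(x_i,B)\ge1$, then $\omega(\theta_i)=\omega(x_i)$ and Lemma~\ref{lem:metric}(b) applies. Otherwise $\theta_i=1$ and the rounded value equals $x_i$.

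\medskip
\noindent\textbf{Scheme 2: growing samples.} Let $q=\lceil p/2\rceil$ and $k=\lceil(N/h)^{1/q}\rceil$. Put $\Omega_q=\Omega$, and form $\Omega_j$ by keeping each element of $\Omega_{j+1}$ independently with probability $1/k$. Let $\Bad(\y)=\{i:\rho(x_i,y_i)>3\sigma\}$. By the Chernoff bounds, with probability $1-O(p\delta)$ we have $|\Omega_1|\le6sk$ and, for all $j<q$ and $\y\in\cH$,
\begin{equation}\label{eq:generalize}
|\Bad(\y)\cap\Omega_j|\le s\quad\Longrightarrow\quad|\Bad(\y)\cap\Omega_{j+1}|\le8sk .
\end{equation}
In the first round we read $\x$ on $\Omega_1$. It remains to pass from resolution $\sigma$ on $\Omega_j$ to resolution $\sigma$ on $\Omega_{j+1}$ in two rounds, since $2q-1\le p$.

Given $\z$ on $\Omega_j$, choose $\y\in\cH$ with $\rho(z_i,y_i)>2\sigma$ for at most $s$ indices $i\in\Omega_j$. Such a model exists, because $\y^*$ is one. By \eqref{eq:generalize}, at most $8sk$ indices of $\Omega_{j+1}$ are bad for $\y$. Use the weights $w_i=\omega(y_i)/40$ on $\Omega_{j+1}$. If $i$ is not bad, Lemma~\ref{lem:metric}(c) gives $\omega(x_i)\le6\omega(y_i)$ and $|x_i-y_i|\le18\omega(y_i)$. By \eqref{eq:fit} and \eqref{eq:near}, Lemma~\ref{lem:weighted} applies with parameter $8sk+480^2s$. It gives $\z'$ with $|z'_i-x_i|\le w_i$.

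Call $i$ \emph{flagged} if $|z_i'-y_i|>19\omega(y_i)$. Only bad indices are flagged, so we can read all flagged entries in one more round. If $i$ is not flagged, then $|x_i-y_i|\le20\omega(y_i)$. Parts (b) and (c) of Lemma~\ref{lem:metric} give $\omega(y_i)\le40\omega(x_i)$. Thus $|z_i'-x_i|\le\omega(x_i)$, and $\rho(x_i,z_i')\le\sigma$.
\end{proof}

\subsection{The compressed objective}
Entrywise recovery does not yet control the loss, since many small errors add up. We correct for them using finer resolutions on sparser samples.

\begin{theorem}[Arbitrary finite model classes]\label{thm:general}
Let $1\le\beta<2$ and $0<\eps<1$, and take $\delta=(pN\Lambda)^{-C}$ for a large absolute constant $C$. There is a $p$-round sketch with $p\eps^{-2}hK\log^{O(1)}(2pN\Lambda)$ measurements such that, with probability at least $2/3$, it does one of the following:
\begin{itemize}
\item[(i)] it returns $\x$ exactly;
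\item[(ii)] it returns a function $\hat D$ with $|\hat D(\y)-D(\x|\y)|\le\eps D(\x|\y)$ for all $\y\in\cH$, and in this case $\min_{\y\in\cH}D(\x|\y)\ge1/(8M)$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $D_*=\min_{\y\in\cH}D(\x|\y)$, attained at $\y^*$, and let $\eta=\eps/8$. Suppose first that we are given a number $\Delta\ge D_*$. We construct $\hat D$ such that
\begin{equation}\label{eq:guess}
|\hat D(\y)-D(\x|\y)|\le\eta\max(D(\x|\y),\Delta)\qquad\text{for all }\y\in\cH.
\end{equation}

\noindent\textbf{Step 1: The measurements.} Set
\[
J=\lceil\log_2(N/\delta)\rceil,\qquad \theta=\frac{\Delta}{6hJ^2},\qquad t=\theta\Big(\frac{\eta}{8J}\Big)^2,\qquad \sigma_\ell=\frac{\sqrt{t2^{-\ell}}}{14L}.
\]
Let $\Omega_0=[N]$ and $\Omega_{\ell+1}=\{i\in\Omega_\ell:\xi_i^\ell=1\}$, where the $\xi_i^\ell$ are independent random signs. Then $\Omega_J$ is empty with probability at least $1-\delta$. For $\Omega_\ell$ and $\sigma_\ell$, the sum in \eqref{eq:fit} has mean at most $2\Delta/\sigma_0^2$, by Lemma~\ref{lem:metric}(a). So with probability $1-\delta$ it is at most $s=12\Delta/\sigma_0^2=O(\eps^{-2}hL^2J^4)$. We run Lemma~\ref{lem:recover} for all $\ell<J$ in parallel, with independent randomness. This gives $\z^\ell$ with $\rho(x_i,z_i^\ell)\le\sigma_\ell$ on $\Omega_\ell$.

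\medskip
\noindent\textbf{Step 2: The objective.} Fix $\y\in\cH$. Write $g_i=d(x_i|y_i)$ and, for $i\in\Omega_\ell$,
\[
\hat g_i^\ell=\min\big\{d(x'|y_i):\ x'\in\{0,\dots,M\},\ \rho(x',z_i^\ell)\le\sigma_\ell\big\},\qquad u_i^\ell=g_i-\hat g_i^\ell .
\]
Then $0\le u_i^\ell\le g_i$, and Lemma~\ref{lem:metric}(a),(d) gives $u_i^\ell\le4L\sigma_\ell(2\sigma_\ell+\sqrt{2g_i})$. Using the first bound if $g_i\le\sigma_\ell^2$ and the second otherwise, we get
\begin{equation}\label{eq:remainder}
0\le u_i^\ell\le\sqrt{t2^{-\ell}g_i}.
\end{equation}
We refine a coordinate only while its estimated loss is small. Namely, let $A_0=[N]$, $R_\ell=\{i\in A_\ell:\hat g_i^\ell\le\theta2^{-\ell}\}$ and $A_{\ell+1}=R_\ell\cap\Omega_{\ell+1}$. With $\hat g_i^{-1}=0$, define
\begin{equation}\label{eq:objective}
\hat D(\y)=\sum_{\ell=0}^{J-1}2^\ell\sum_{i\in A_\ell}\big(\hat g_i^\ell-\hat g_i^{\ell-1}\big).
\end{equation}
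This depends on $\x$ only through the sketch. Since $A_J$ is empty, regrouping the terms gives
\begin{equation}\label{eq:error}
\hat D(\y)-D(\x|\y)=\sum_{\ell=0}^{J-1}2^\ell\Big(\sum_{i\in R_\ell}\xi_i^\ell u_i^\ell-\sum_{i\in A_\ell\setminus R_\ell}u_i^\ell\Big).
\end{equation}

\noindent\textbf{Step 3: The error.} Let $G_\ell=2^\ell\sum_{i\in A_\ell}g_i$ and $G=\max(G_0,\Delta)$. On $R_\ell$, \eqref{eq:remainder} implies $g_i\le\theta2^{-\ell}+(t2^{-\ell}+g_i)/2$, so $g_i\le3\theta2^{-\ell}$. The signs $\xi^\ell$ are independent of the samples and recovered vectors of levels $0,\dots,\ell$. By Hoeffding's inequality, except with probability $4e^{-h}$,
\[
\Big|2^\ell\sum_{i\in R_\ell}\xi_i^\ell g_i\Big|\le\sqrt{6h\theta G_\ell},\qquad
\Big|2^\ell\sum_{i\in R_\ell}\xi_i^\ell u^\ell_i\Big|\le\sqrt{2htG_\ell}.
\]
We take a union bound over $\ell$ and $\y$. The first inequality gives $G_{\ell+1}\le G_\ell+\sqrt{\Delta G_\ell}/J$. Hence $\sqrt{G_{\ell+1}}\le\sqrt{G_\ell}+\sqrt\Delta/(2J)$, and $G_\ell\le4G$ for all $\ell$. On $A_\ell\setminus R_\ell$ we have $g_i\ge\theta2^{-\ell}$, so $u_i^\ell\le\sqrt{t/\theta}\,g_i$. Therefore \eqref{eq:error} is at most
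\[
J\big(\sqrt{8htG}+4G\sqrt{t/\theta}\big)\le\eta G
\]
in absolute value. This proves \eqref{eq:guess}, with failure probability $O(pJ\delta)$.

\medskip
\noindent\textbf{Step 4: Choosing $\Delta$.} We have $D_*\le N\Lambda^3$. Run the construction in parallel for $\Delta=N\Lambda^3,\ N\Lambda^3/2,\dots$, down to the first value that is at most $1/M$. With probability at least $2/3$, all runs with $\Delta\ge D_*$ succeed. We inspect the runs in decreasing order, keeping the invariant $\Delta\ge D_*$.

If $\Delta\le1/M$, then $2\sigma_0<M^{-1/2}$. Distinct integers in $[0,M]$ have $\rho$-distance at least $M^{-1/2}$, so $\z^0$ determines $\x$ and we are in case (i). Suppose $\Delta>1/M$. If $\min\hat D\le\Delta/4$, then \eqref{eq:guess} gives $D_*\le\Delta/2$ and we move to the next run. Otherwise \eqref{eq:guess} at $\y^*$ gives $D_*\ge\Delta/8$. Then \eqref{eq:guess} implies (ii).
\end{proof}

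\subsection{Nonnegative factors as a finite model class}\label{sec:net}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We may assume $p=O(\log n)$, since further rounds improve the bound by at most a constant factor. Let $N=mn$ and $\Lambda_0=8NM^2$. By Lemma~\ref{lem:metric}(a), the matrix with all entries $M$ has loss at most $NM^2$, and an entry $y\ge2M$ alone costs at least $y/8$. So we may restrict \eqref{eq:nmf} to products with entries at most $\Lambda_0$. After rescaling each rank-one term, the factors have entries at most $\sqrt{\Lambda_0}$. By compactness and lower semicontinuity, the infimum is attained.

Round the entries of optimal factors up to positive multiples of a number $\tau\le1$. The entries of the new product lie in $[\tau^2,4r\Lambda_0]$. They have not decreased, and have increased by at most $3r\tau\sqrt{\Lambda_0}$. Since $\partial_yd(x|y)\le y^{\beta-1}\le\max(1,y)$, the loss increases by at most $12Nr^2\Lambda_0^{3/2}\tau$. Choose $\tau$ so that this equals $\eps/(64M)$.

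Let $\cH$ consist of the products of all factors whose entries are positive multiples of $\tau$ not exceeding $2\sqrt{\Lambda_0}$. Then $\Lambda$ is polynomial in $mnM/\eps$, and we can take $h=\Theta(rm\log(mnM/\eps))$. Apply Theorem~\ref{thm:general} with accuracy $\eps/8$. In case (i), we solve \eqref{eq:nmf} exactly. In case (ii), we return a minimizer of $\hat D$ over $\cH$. Here $D_*\le\OPT+\eps D_*/8$, so the loss is at most $(1+\eps/8)(1-\eps/8)^{-2}\,\OPT\le(1+\eps)\OPT$. The bit bound follows from Remark~\ref{rem:bits}.
\end{proof}

\begin{remark}
For $\beta=2$ the function $\omega$ is constant, so Lemma~\ref{lem:weighted} already gives Lemma~\ref{lem:recover} with $p=K=1$. The same proof then needs only $\tilde O(\eps^{-2}rm)$ measurements in one round. The extra passes for $\beta<2$ are spent entirely on learning the weights.
\end{remark}

\section{Limits of compression}\label{sec:lower}

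In this section $0\le\beta<2$ and $\alpha\ge1$. All hard matrices have positive entries. We need two properties of the loss, both immediate from its integral form:
\begin{align}
d(x|y)&\le(x-y)^2/B^{2-\beta} &&\text{if } x,y\ge B>0,\label{eq:cheap}\\
d(x|y)&\ge1/50 &&\text{if } x\in\{1,2\}\text{ and }|x-y|\ge1/2.\label{eq:costly}
\end{align}
We also note that $\Omega(rm)$ bits are always necessary. Indeed, a matrix with entries in $\{1,2\}$ and at most $r$ distinct columns has $\OPT=0$, and must be reproduced exactly.

\subsection{Pointer jumping}
We divide the stream among several players, who write the memory of the algorithm on a blackboard in turn. By averaging, we may fix the random string and obtain a deterministic protocol that succeeds with probability at least $2/3$ on any chosen input distribution. We use the \emph{rectangle property} of protocols. It says that groups of players with independent inputs still have independent inputs given any initial part of the transcript, and that a message changes the conditional law only for the group of its author.

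Write $\bias(\xi\,|\,F)$ for the expected total variation distance between the law of $\xi$ given $F$ and the uniform law. Further conditioning can only increase it. If $\xi_1,\dots,\xi_k$ are independent and uniform given $F$, then superadditivity of mutual information and Pinsker's inequality give, for any $\Pi$,
\begin{equation}\label{eq:pinsker}
\frac1k\sum_{j=1}^k\bias(\xi_j\,|\,F,\Pi)\le\sqrt{I(\Pi;\xi_1,\dots,\xi_k\,|\,F)/k}.
\end{equation}

Consider $R$ complete $k$-ary trees with levels $1,\dots,H$, where level $1$ is the root. Every node has an independent uniform \emph{label}. On levels $j<H$ the label names a child, and on level $H$ it lies in some finite set. Let $Z_i$ denote all labels of tree $i$. Following them from the root, we read labels $t_i^1,\dots,t_i^H$ and end at a node $v_i$. Player $j$ knows the labels on level $j$ of all trees. In each round, the players speak in the order $H,\dots,1$. Suppose the transcript $\Pi$ has $\Gamma$ bits, let $\Pi_{\le j}$ be its first $j$ rounds, and put
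\[
\gamma=\sqrt{\Gamma/(Rk)}.
\]

\begin{lemma}\label{lem:pointer}
For an independent uniform $i\in[R]$, we have $\bias(t_i^H\,|\,i,Z_{>i},t_i^{<H},\Pi_{\le H-1})\le(H-1)\gamma$.
\end{lemma}

\begin{proof}
Let $F_j=(i,Z_{>i},t_i^{<j})$ and $\delta_j=\bias(t_i^j\,|\,F_j,\Pi_{\le j-1})$, so that $\delta_1=0$. Given $F_j$, different levels are independent. Let $\Pi'$ be the transcript just before player $j$ speaks in round $j$. By the rectangle property, $\bias(t_i^j\,|\,F_j,\Pi')=\delta_j$. For the same reason, level $j+1$ has the same law given $(F_j,t_i^j,\Pi_{\le j})$ as given $(F_j,\Pi')$.

Let $\xi_1,\dots,\xi_k$ be the labels of the children of the level-$j$ node on the path. Replacing $t_i^j$ by an independent uniform child, we obtain $\delta_{j+1}\le\delta_j+\frac1k\sum_\nu\bias(\xi_\nu\,|\,F_j,\Pi')$. By the chain rule,
\[
I(\Pi';\xi_1,\dots,\xi_k\,|\,F_j)\le \frac1R\sum_{i=1}^RI(\Pi;Z_i\,|\,Z_{>i})\le\Gamma/R.
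\]
So \eqref{eq:pinsker} gives $\delta_{j+1}\le\delta_j+\gamma$.
\end{proof}

\subsection{Nested masks: one for each pass}
Let $1=B_0\le B_1\le\dots\le B_p$ be integers. When $k$ is a power of two, we name children by binary strings and write $\dist$ for the Hamming distance. For the node $v=(\nu_1,\dots,\nu_J)$ of tree $i$, with $J\le p$, define
\begin{align*}
\mask(v)&=\sum_{j=1}^{J}B_{p+1-j}\dist\big(\nu_j,\ \text{label of }(\nu_1,\dots,\nu_{j-1})\big),\\
\mask^*(v)&=\sum_{j=1}^{J}B_{p+1-j}\dist(\nu_j,t_i^j).
\end{align*}
Player $j$ can insert the $j$-th term of $\mask$ into the stream. Both sums vanish on the path. Off the path, they have the same first nonzero term. If trees index rows and nodes index columns, then $\mask^*$ has nonnegative rank at most $2J\log_2k$, because the distance between two bits $\nu$ and $t$ is $\nu(1-t)+(1-\nu)t$.

\begin{theorem}[Any range of counts]\label{thm:tree}
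Let $r\ge4\log_2n$. Every $p$-pass $\alpha$-approximation for \eqref{eq:nmf} has memory
\[
S=\Omega\Big(\frac{rm}{\alpha\log^{10}n}\cdot\min\big\{M^{1/f_p},\ (n/r)^{1/p}\big\}\Big).
\]
\end{theorem}

\begin{proof}
Let $\lambda=\log_2n$ and $A=4000\alpha\lambda^3$. Let $k$ be the largest power of two not exceeding $\min\{M^{1/f_p}/(16\lambda^2A),(n/r)^{1/p}\}$. If $k<2$, the bound $\Omega(rm)$ suffices. Otherwise $p\le p\log_2k\le\lambda$. Set $B_\ell=\lceil(Ak)^{f_\ell}\rceil$. By \eqref{eq:exponents},
\[
B_\ell^{2-\beta}\ge Ak^\ell B_{\ell-1}^2/4 .
\]

Take $\lfloor(r-1)/(2\lambda+1)\rfloor$ disjoint groups of $k^p$ columns, and fill the other columns with ones. Each pair of a row and a group gets a tree with $p+1$ levels, so $R=\Omega(rm/\lambda)$. The leaves $v$ correspond to the columns of the group, and their labels $w_v$ are bits. For a leaf $v$ of tree $i$, set
\[
X(v)=1+w_v+\mask(v),\qquad Y(v)=1+w_{v_i}+\mask^*(v).
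\]
Then $\Y$ has nonnegative rank at most $r$. Since $f_p\ge1/2$, the entries of $\X$ are at most $4\lambda(Ak)^{f_p}\le M$.

In each tree, at most $k^\ell$ leaves have a multiple of $B_\ell$ as their first nonzero mask term. At such a leaf, $X(v),Y(v)\ge B_\ell$ and $|X(v)-Y(v)|\le\lambda B_{\ell-1}$. At $v_i$ the two matrices agree. By \eqref{eq:cheap},
\[
\OPT\le D(\X|\Y)\le 4Rp\lambda^2/A\le R/(1000\alpha).
\]
Now $X(v_i)=1+w_{v_i}$. By \eqref{eq:costly}, comparing the entry at $v_i$ of a successful output with $3/2$ gives $w_{v_i}$ for all but $R/20$ trees. So for a uniform $i$, this bit can be guessed from $i$, $v_i$ and the $p$-round transcript with probability at least $\frac23\cdot\frac{19}{20}>0.6$. Lemma~\ref{lem:pointer} gives $p\gamma\ge0.1$. Since $\Gamma=p(p+1)S$, we get $S=\Omega(Rk/p^4)$.
\end{proof}

\subsection{A hidden hole: one pass more}
The last two masks can be arranged so that they share one level of the tree. The lower mask has a single hole in the whole matrix, and the upper mask keeps the hole from being found in time.

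\begin{theorem}[Large counts]\label{thm:hole}
Fix $p\ge2$ and let $M\ge(\alpha mn)^{C}$, where $C=C(\beta,p)$ is large enough. Let $S$ be the memory of a $p$-pass $\alpha$-approximation for \eqref{eq:nmf}.
\begin{itemize}
\item[(a)] If $p=2$ and $r\ge3$, then $S=\Omega(mn)$.
\item[(b)] If $\delta>0$ is fixed and $r\ge C'(p,\delta)\log n$, then $S=\Omega\big(rm\,(n/r)^{1/(p-1)-\delta}/\log n\big)$.
\end{itemize}
\end{theorem}

We first describe the communication problem. Fix integers $q_1,\dots,q_g\ge2$, and let $u_j=\lceil q_j/2\rceil$ and $k=\prod_ju_j$. Take $R$ $k$-ary trees with $p-1$ levels. Each node $v$ of the last level owns the \emph{positions} $(v,z)$ with $z\in[q_1]\times\dots\times[q_g]$.

Independently for each such node and each $j$, choose uniformly two disjoint sets $T_j',Q_j\subset[q_j]$ of sizes $u_j-1$ and $u_j$. We call these the \emph{auxiliary sets}. The label $t=(t_1,\dots,t_g)$ of $v$ is uniform in $Q(v)=\prod_jQ_j$. Put $T_j(v)=T_j'\cup\{t_j\}$ and $T(v)=\prod_jT_j(v)$. We regard $T(v)$ and $Q(v)$ as sets of $k$ positions each. By construction and symmetry,
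\begin{equation}\label{eq:matching}
T(v)\cap Q(v)=\{t\},\qquad\text{and $t$ is uniform in $T(v)$ given $T(v)$.}
\end{equation}

There are $p+1$ players, who speak in the following order in each round. Alice holds an independent uniform bit $w$ at each position. Bob holds another such bit $b$ at each position. Carol holds the sets $T(v)$ and a copy $c$ of Bob's bits on these sets. Then come the players $p-2,\dots,1$, who hold the upper labels. The auxiliary sets are given to nobody.

Let $o_i\in T(v_i)$ be the position named by the label of $v_i$. Draw $i\in[R]$ uniformly and put $o=o_i$. Call the resulting distribution $\mu$. For bits $x,y$, let $\mu_{xy}$ be obtained from $\mu$ by overwriting $b_o=x$ and $c_o=y$. Thus $\mu=(\mu_{00}+\mu_{11})/2$. Under $\mu_{01}$, the \emph{hole} $o$ is the only position where Bob and Carol disagree.

\begin{lemma}\label{lem:hole}
Let $k\ge1000$. Suppose that, under $\mu_{01}$, the bit $w_o$ can be guessed with probability at least $2/3$ from $o$ and the transcript of a deterministic $p$-round protocol. Then $\gamma=\Omega(1/p)$.
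\end{lemma}

\begin{proof}
Let $\Pi'$ be the transcript through Bob's message in round $p-1$, and $\Pi''$ the transcript through Alice's message in round $p$. We show that the hole has little effect on $\Pi''$, so that Alice cannot tell which bit to send.

Let $F$ consist of $i$, $v_i$, $Z_{>i}$, the auxiliary sets, all bits $w$, and all bits $b$ outside
\[
Q(v_i)\ \cup\ \bigcup_{j>i}\big(Q(v_j)\setminus\{o_j\}\big).
\]
Let $P_{xy}$ be the law of $(F,o,\Pi')$ under $\mu_{xy}$. The law of $(F,o)$ does not depend on $x,y$.

\medskip
\noindent\textbf{Step 1: $P_{00}$ is close to $P_{11}$.} We work under $\mu$. Fix the auxiliary sets and all bits $w,b$. Then Carol's input is a function of the last-level labels, and the messages of Alice and Bob are determined by the preceding transcript. So Lemma~\ref{lem:pointer} applies with $H=p-1$. It shows that the bias of $o$ in $Q(v_i)$, given the fixed data and $(i,Z_{>i},v_i,\Pi_{\le p-2})$, is at most $p\gamma$. These variables determine $F$ and $\Pi'$. Hence the law of $(F,o,\Pi',b_o)$ is within $p\gamma$ of that of $(F,o',\Pi',b_{o'})$, where $o'$ is a fresh uniform element of $Q(v_i)$.

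Let $F^+$ be $F$ together with all labels and $b_o$. Let $b^j$ denote Bob's bits on $Q(v_j)\setminus\{o_j\}$. Then $F^+$ reveals everything except $b^i,\dots,b^R$. By the chain rule and averaging over $i$, we have $I(\Pi';b^i\,|\,F^+)\le\Gamma/R$. Since $o'=o$ with probability $1/k$, inequality \eqref{eq:pinsker} gives
\[
\bias(b_{o'}\,|\,F,o',\Pi')\le\bias(b_{o'}\,|\,F^+,o',\Pi')\le\gamma+1/k.
\]
So the law of $(F,o,\Pi',b_o)$ is within $\kappa=(p+1)\gamma+1/k$ of a law in which the last bit is uniform and independent of the rest. Therefore $\TV(P_{00},P_{11})\le2\kappa$.

\medskip
\noindent\textbf{Step 2: $P_{01}$ is close to $P_{11}$.} Under $\mu_{xy}$ and given $(F,o)$, the remaining randomness consists of $b^i,\dots,b^R$ and the unrevealed labels. By \eqref{eq:matching}, only Bob's input depends on the former, and his input does not depend on the latter. By the rectangle property, the conditional probability that $\Pi'=\pi$ has the form $\phi_x(\pi)\psi_y(\pi)$.

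Let $\BC(P,P')=\sum\sqrt{PP'}\le 1$. From $\psi_0+\psi_1\ge2\sqrt{\psi_0\psi_1}$ we get
\[
\BC(P_{01},P_{11})+\BC(P_{00},P_{10})\ge2\BC(P_{00},P_{11}).
\]
With the standard inequalities $1-\BC\le\TV\le\sqrt{2(1-\BC)}$, this gives $\TV(P_{01},P_{11})\le\sqrt{8\kappa}$.

Given $(F,o,\Pi')$, the inputs of the players other than Bob have the same law under $\mu_{01}$ and $\mu_{11}$. Bob does not speak between $\Pi'$ and $\Pi''$. So the laws of $(o,\Pi'')$ under $\mu_{01}$ and $\mu_{11}$ are also within $\sqrt{8\kappa}$.

\medskip
\noindent\textbf{Step 3: Alice misses the hole.} Under each of these distributions, $w$ is independent of $o$ and the other inputs. Given these and $\Pi''$, it is uniform on the set of Alice's inputs consistent with $\Pi''$. Let $\zeta(o,\Pi'')$ be the distance from uniform of the bit $w_o$ on this set. Alice does not speak again, so the guess is correct with probability at most $1/2+\E_{\mu_{01}}\zeta$.

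Under $\mu$ and given all inputs, $o$ is uniform among the $Rk$ positions of $\bigcup_jT(v_j)$, by \eqref{eq:matching}. Applying \eqref{eq:pinsker} to Alice's bits at these positions, conditionally on the other inputs, gives $\E_\mu\zeta\le\gamma$. Hence $\E_{\mu_{11}}\zeta\le2\gamma$, and Step 2 yields
\[
1/6\le\E_{\mu_{01}}\zeta\le 2\gamma+\sqrt{8(p+1)\gamma+8/k}.
\]
For $k\ge1000$, this forces $\gamma=\Omega(1/p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hole}]
We identify positions with matrix entries as specified below. Put $\lambda=2+g+(p-2)\log_2k$, $A=201\alpha mn\lambda^2$ and $B_\ell=\lceil A^{e_\ell}\rceil$, so that $B_\ell^{2-\beta}\ge AB_{\ell-1}^2/4$. At the position $(v,z)$ of tree $j$, with bits $w,b,c$, set
\begin{align*}
X&=1+w+B_1\big(b+(1-c)\mathbf 1[z\in T(v)]\big)+B_2\,\#\{l:z_l\notin T_l(v)\}+\mask(v),\\
Y&=1+w_o+B_1\mathbf 1[(v,z)\ne o]+B_2\,\#\{l:z_l\notin T_l(v_j)\}+\mask^*(v).
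\end{align*}
At unused entries, set $X=1+B_1$ and $Y=1+w_o+B_1$. The matrix $\X$ is a sum of nonnegative contributions of the players. In both parts $\lambda=O(\log n)$, so its entries are at most $(\lambda+2)B_p\le M$ for all inputs.

Under $\mu_{01}$, both matrices equal $1+w_o$ at $o$. At any other entry, let $\ell\ge1$ be the largest index such that $B_\ell$ has a nonzero coefficient in $Y$. Then $X$ has the same coefficients of $B_\ell,\dots,B_p$. So $X,Y\ge B_\ell$ and $|X-Y|\le\lambda B_{\ell-1}$. By \eqref{eq:cheap}, $D(\X|\Y)\le4mn\lambda^2/A<1/(50\alpha)$.

If $\Y$ has nonnegative rank at most $r$, then by \eqref{eq:costly} the entry at $o$ of a successful output reveals $w_o$. Lemma~\ref{lem:hole} then gives $S=\Omega(Rk)$. It remains to choose the parameters. If they give $k<1000$, the bound $\Omega(rm)$ suffices.

(a) Take $R=1$, $g=2$, $q_1=m$ and $q_2=n$. The tree is a single node and its positions are the entries of the matrix. The matrix $\Y$ has at most three distinct rows: the row of $o$, the other rows in $T_1$, and the rows outside $T_1$. So its nonnegative rank is at most $3$, and $k\ge mn/4$.

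(b) Take a constant power of two $u$ with $u^\delta\ge2$, and let all $q_l=2u-1$. Then $k=u^g$, and a tree has at most $2^gk^{p-1}\le k^{p-1+\delta}$ positions. Choose the largest $g$ with $k^{p-1+\delta}\le n/r$, so that $k=\Omega((n/r)^{1/(p-1)-\delta})$. As before, assign a tree to each pair of a row and a group of columns. The part $1+w_o+B_1\mathbf 1[\,\cdot\ne o]$ of $\Y$ has nonnegative rank at most $2$ over the whole matrix. On each group, the rest has nonnegative rank at most $2ug+2(p-2)\log_2k=O(\log n)$. So we can use $\Omega(r/\log n)$ groups, and $R=\Omega(rm/\log n)$.
\end{proof}

\subsection{Comparing the bounds}
Recall that $S_p$ is the least memory of a $p$-pass $(1+\eps)$-approximation, with $\eps$ fixed.

\begin{corollary}[The number of passes, to within one]\label{cor:onepass}
Let $1\le\beta<2$, $r\ge4\log_2n$ and $M\le n/r$. For every $p\ge2$,
\[
S_p=\tilde O\big(rm\,M^{1/e_p}\big)\qquad\text{and}\qquad S_{p-1}=\tilde\Omega\big(rm\,M^{1/e_p}\big).
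\]
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:tree} with $p-1\le f_{p-1}<e_p$.
\end{proof}

\begin{corollary}[The KL loss]\label{cor:kl}
Let $\beta=1$, $m=n$, $r=\lceil\log^2n\rceil$ and $M=\lceil n^c\rceil$ for a constant $c>0$.
\begin{itemize}
\item[(a)] If $c$ is large enough, then $S_1$ and $S_2$ are $n^{2+o(1)}$, and $S_3=n^{3/2+o(1)}$.
\item[(b)] For a large enough constant $C$ and $\log^Cn\le k\le n$, the least $p$ with $S_p\le rnk$ is
\[
\log_2\frac{\log n}{\log k}+O(1).
\]
In particular, it is $(1+o(1))\log_2\log n$ for $k=\log^Cn$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (a) follows from Theorems~\ref{thm:upper} and~\ref{thm:hole}. In (b), choose $C$ so that all logarithmic factors are at most $\sqrt k$. By Theorem~\ref{thm:upper}, it suffices that $2^p-1\ge2\log M/\log k$. Since $p,f_p\le2^{p+1}$, Theorem~\ref{thm:tree} shows that $k^2\ge n^{\min(c,1/2)/2^{p+1}}$ is necessary for large $n$.
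\end{proof}

\section{Conclusion and future directions}\label{sec:future}

We have shown that NMF under a $\beta$-divergence with $1\le\beta<2$ can be learned to relative error $\eps$ from a sketch of nearly the size of its factors, with no assumption on the count matrix. Unlike for the Frobenius loss, this requires a number of passes that grows with the range of the counts, and two passes give essentially no compression in the worst case.

\vspace*{0.2cm}
Our guarantees, like the recovery guarantees of \cite{CR}, concern exact minimizers of compressed problems. We find these minimizers, and the intermediate models, by exhaustive search. A polynomial-time decoder for all inputs would decide whether $\OPT=0$, which is NP-hard \cite{Va}. It would be useful to know whether the reweighting in Scheme~1 works well with multiplicative updates on real data, and whether our measurements can be replaced by row and column sketches.

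Some quantitative questions also remain. For large counts and $p\ge4$, we place the exponent of $n/r$ only between $1/(p-1)$ and $1/\lceil p/2\rceil$. For small counts and $p\ge 2$, the exponent of $M$ lies between $1/f_p$ and $1/e_p$. Beyond two passes, our lower bounds need logarithmic rank. Finally, for $\beta<1$, including the Itakura--Saito loss, we have lower bounds but no corresponding sketches.

\begin{thebibliography}{99}

\bibitem{AR} S.~Assadi and R.~Raz. Near-quadratic lower bounds for two-pass graph streaming algorithms. In \emph{FOCS}, 2020.

\bibitem{BJKS} Z.~Bar-Yossef, T.~S. Jayram, R.~Kumar, and D.~Sivakumar. An information statistics approach to data stream and communication complexity. \emph{J. Comput. Syst. Sci.}, 68(4), 2004.

\bibitem{BWZ} C.~Boutsidis, D.~P. Woodruff, and P.~Zhong. Optimal principal component analysis in distributed and streaming models. In \emph{STOC}, 2016.

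\bibitem{BCWY} V.~Braverman, S.~R. Chestnut, D.~P. Woodruff, and L.~F. Yang. Streaming space complexity of nearly all functions of one variable on frequency vectors. In \emph{PODS}, 2016.

\bibitem{BO} V.~Braverman and R.~Ostrovsky. Generalizing the layering method of Indyk and Woodruff: recursive sketches for frequency-based vectors on streams. In \emph{APPROX-RANDOM}, 2013.

\bibitem{CCM} A.~Chakrabarti, G.~Cormode, and A.~McGregor. Robust lower bounds for communication and stream computation. In \emph{STOC}, 2008.

\bibitem{CCF} M.~Charikar, K.~Chen, and M.~Farach-Colton. Finding frequent items in data streams. \emph{Theoret. Comput. Sci.}, 312(1), 2004.

\bibitem{CR} A.~Chaudhry and E.~Rebrova. Learning nonnegative matrix factorizations from compressed data. arXiv:2409.04994, 2024.

\bibitem{Cl} K.~L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. \emph{J. ACM}, 42(2), 1995.

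\bibitem{CW} K.~L. Clarkson and D.~P. Woodruff. Numerical linear algebra in the streaming model. In \emph{STOC}, 2009.

\bibitem{FI} C.~F\'evotte and J.~Idier. Algorithms for nonnegative matrix factorization with the $\beta$-divergence. \emph{Neural Comput.}, 23(9), 2011.

\bibitem{GIM} S.~Guha, P.~Indyk, and A.~McGregor. Sketching information divergences. \emph{Mach. Learn.}, 72, 2008.

\bibitem{IPW} P.~Indyk, E.~Price, and D.~P. Woodruff. On the power of adaptivity in sparse recovery. In \emph{FOCS}, 2011.

\bibitem{IW} P.~Indyk and D.~P. Woodruff. Optimal approximations of the frequency moments of data streams. In \emph{STOC}, 2005.

\bibitem{JLSWW} Y.~Jiang, Y.~Li, Y.~Sun, J.~Wang, and D.~P. Woodruff. Single pass entrywise-transformed low rank approximation. In \emph{ICML}, 2021.

\bibitem{KNW} D.~M. Kane, J.~Nelson, and D.~P. Woodruff. On the exact space complexity of sketching and streaming small norms. In \emph{SODA}, 2010.

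\bibitem{LS} D.~D. Lee and H.~S. Seung. Learning the parts of objects by non-negative matrix factorization. \emph{Nature}, 401, 1999.

\bibitem{LM} H.~C. Lie and A.~Munteanu. Data subsampling for Poisson regression with $p$th-root-link. arXiv:2410.22872, 2024.

\bibitem{MMK} A.~Molina, A.~Munteanu, and K.~Kersting. Coresets for dependency networks. arXiv:1710.03285, 2017.

\bibitem{NW} N.~Nisan and A.~Wigderson. Rounds in communication complexity revisited. \emph{SIAM J. Comput.}, 22(1), 1993.

\bibitem{Va} S.~A. Vavasis. On the complexity of nonnegative matrix factorization. \emph{SIAM J. Optim.}, 20(3), 2009.

\end{thebibliography}

\end{document}
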